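# On the Persistence of Congruence between Probability and Spohnian Disbelief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how long a real-valued probability function can stay ordinally congruent with a Spohnian disbelief function when both are revised by the same uncertain evidence, the first by Jeffrey's rule and the second by Spohn's. We allow any transformation of priors and any fixed translation of evidence, provided that evidence of firmness one receives odds of at most $1/\epsilon$. On $n\ge4$ worlds, the number of revisions for which congruence can be guaranteed is $\log_{\rho_n}\ln(1/\epsilon)$, up to an additive term bounded independently of $\epsilon$. Here $\rho_n$ is an explicit algebraic number that increases to the golden ratio. Thus $\epsilon$ must be doubly exponentially small in the number of revisions. On three worlds, the number of revisions is $1/\epsilon$ up to logarithmic factors.

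## 1 Introduction

In [5], Giang and Shenoy connect probability with Spohn's theory of belief [15, 16] through the principle of ordinal congruence: a less disbelieved proposition should be more probable. They construct a transformation $S$ from disbelief to probability and a transformation $T$ in the other direction. They also show that if $S(\delta)$ is conditioned on a proposition, then $T$ recovers the ordering given by the conditioned $\delta$. So congruence survives any amount of certain evidence.

Spohn's theory, however, was designed for evidence that can later be overturned. In the rest of this section, we recall the rules for such evidence and ask whether congruence survives them too.

Let $\Omega$ be a set of $n$ worlds. A disbelief function $\delta$ assigns a non-negative integer degree to every world, and degree 0 to at least one. For nonempty $A\subseteq\Omega$ and $\omega\in A$, put $\delta(A)=\min_{v\in A}\delta(v)$ and $\delta(\omega|A)=\delta(\omega)-\delta(A)$.

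An item of *evidence* is a pair $(A,m)$, where $\emptyset\ne A\ne\Omega$ and the *firmness* $m$ is a non-negative integer. We call $A$ and $\neg A$ its *cells*. Spohn's rule revises $\delta$ to

$$\delta'(\omega)=\begin{cases}\delta(\omega|A)&\text{if }\omega\in A\\ m+\delta(\omega|\neg A)&\text{otherwise.}\end{cases}\tag{S}$$

Its probabilistic counterpart is Jeffrey's rule [7], with odds $q>0$ against $A$:

$$p'(\omega)=\begin{cases}\frac{1}{1+q}\,p(\omega|A)&\text{if }\omega\in A\\[2pt] \frac{q}{1+q}\,p(\omega|\neg A)&\text{otherwise.}\end{cases}\tag{P}$$

Spohn [16] explains the analogy by reading degree $m$ as a probability of order $\epsilon^m$, with $\epsilon$ infinitesimal. Darwiche and Goldszmidt [2] and Henrion et al. [6] experiment with real values of $\epsilon$, and Giang and Shenoy point out the resulting difficulty of deciding how small $\epsilon$ should be. One might expect each revision to distort probabilities by a bounded factor, so that an exponentially small $\epsilon$ would suffice. But the distortions can feed on one another.

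**Example:** Let $\omega_1,\dots,\omega_4$ have degrees $0,1,2,0$. Take $p$ proportional to $\epsilon^{\delta}$ and use $q=\epsilon^m$. Revise by $(\{\omega_1,\omega_4\},1)$ and then by $(\{\omega_1,\omega_2,\omega_3\},3)$. From then on, alternately accept the set of the two most disbelieved worlds with firmness 2, and the set of the three most disbelieved worlds with firmness 3. These later revisions only permute the degrees $0,1,2,3$. The table gives the limit of $p(\omega)/\epsilon^{\delta(\omega)}$ as $\epsilon\to0$.

| Revisions | degree 0 | degree 1 | degree 2 | degree 3 |
|---|---|---|---|---|
| 2 | 1 | $2$ | $2$ | 1 |
| 4 | 1 | $2$ | $2^2$ | 1 |
| 6 | 1 | $2^2$ | $2^3$ | 1 |
| 8 | 1 | $2^3$ | $2^5$ | 1 |
| 20 | 1 | $2^{55}$ | $2^{89}$ | 1 |

Two successive revisions take a row $(1,X,Y,1)$ to $(1,1/Y,1,X)$ and then to $(1,Y,XY,1)$. The exponents are therefore Fibonacci numbers. We shall find the exact worst-case rate of this growth for every $n\ge4$, and show that no other translation avoids it.

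Congruence also appears, under other names, in the big-stepped probabilities of Benferhat, Dubois and Prade [1] and in Leitgeb's stability theory [9]. Raidl and Skovgaard-Olsen [13] compare that theory with Spohn's by means of another translation between the two calculi. On the dynamic side, Lin and Kelly [10] show that no sensible acceptance rule lets AGM revision track conditioning for all priors. Mierzewski recovers AGM revision by choosing maximum entropy priors [11], and characterizes the revision that does track conditioning under Leitgeb's rule [12]. These tracking results concern certain evidence, for which a well-chosen prior is enough to preserve congruence. We know of no earlier bound on how long congruence can last under (S) and (P).

## 2 Transformations and Iterated Revision

A *state* is a pair $(\delta,p)$ consisting of a disbelief function and a strictly positive probability function. The following is the second congruence principle of [5], applied to a single state.

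**Definition 1 (Congruence)** *A state $(\delta,p)$ is congruent if $\delta(B)<\delta(C)$ implies $p(B)>p(C)$ for all nonempty $B,C\subseteq\Omega$.*

Equivalently, every world is more probable than all the more disbelieved worlds together. In the terms of [5], $T(p)$ preserves every strict comparison made by $\delta$.

**Definition 2 (Translation)** *A translation is a pair $(F,q)$, where $F$ assigns a strictly positive probability function to every disbelief function, and $q$ assigns a positive number $q(A,m)$ to every item of evidence. The $\epsilon$-translation has $F(\delta)$ proportional to $\epsilon^\delta$ and $q(A,m)=\epsilon^m$.*

We assume no symmetry, additivity or monotonicity. In particular, $F$ may be the transformation $S$, and the odds may depend on $A$ in any way. The *initial* states are the pairs $(\delta,F(\delta))$. A *revision* by $(A,m)$ applies (S) to $\delta$ and applies (P), with odds $q(A,m)$, to $p$.

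**Definition 3 (Horizon)** *A state is $t$-reachable if it arises from an initial state by at most $t$ revisions. A translation is $t$-congruent if all its $t$-reachable states are congruent. For $0<\epsilon\le1/3$, the horizon $H_n(\epsilon)$ is the supremum of those $t$ for which some $t$-congruent translation satisfies*

$$q(A,1)\ge\epsilon\quad\text{for all }A.\tag{1}$$

We assume $0<\epsilon\le1/3$ throughout. Every translation satisfies (1) for some such $\epsilon$, so the condition only fixes a scale. Since $S$ is congruent, $H_n(\epsilon)\ge0$. On two worlds every revision overwrites the state, and $H_2(\epsilon)=\infty$.

For $n\ge4$, the horizon is governed by the following constant.

**Definition 4 (Rate)** *Let $a=\lfloor (n-1)/2\rfloor$ and $b=\lceil (n-1)/2\rceil$. The rate $\rho=\rho_n$ is the positive solution of*

$$\rho^2=s_as_b,\qquad\text{where } s_j=\sum_{i=0}^{j-1}\rho^{-2i}\ \text{ and }\ s_0=0.\tag{2}$$

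The left side increases with $\rho$ and the right side decreases, so the solution is unique. The right side increases with $n$, and hence so does $\rho_n$. Let $\phi=(1+\sqrt5)/2$. Then $\rho_4=\sqrt\phi$. The limit of $\rho_n$ solves $\rho=1/(1-\rho^{-2})$, so it equals $\phi$.

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho_n$ | 1.272 | 1.466 | 1.522 | 1.570 | 1.586 | 1.601 | 1.618 |

From the definition and $\rho<\phi$, we have

$$\rho s_j=\rho+s_{j-1}/\rho\qquad(j\ge1),\tag{3}$$

$$1\le s_a\le\rho\le s_b,\qquad s_{a-1}=\rho^2(s_a-1)\le\rho^2(\rho-1)\le\rho.\tag{4}$$

If $b=a$, then $s_b=\rho$. If $b=a+1$, then $s_b=1+s_a/\rho^2=1+1/s_b$, so $s_b=\phi$. In both cases $s_b\le\phi$.

## 3 From Small $\epsilon$ to Lasting Congruence

In this section, we bound the growth of the distortion under the $\epsilon$-translation, for $n\ge4$. Tracing a distortion backwards through the revisions will lead to the following process on a list of $n-1$ real numbers. A *move* deletes one entry and inserts minus the sum of some, possibly none, of the remaining entries.

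The fastest growth rate of this process is a joint spectral radius. We bound it by the standard method of finding an invariant set [8]. The work lies in finding one that is exact in every dimension.

**Lemma 1** *Start from the list $(1,0,\dots,0)$ of length $n-1$. After any $t$ moves, the absolute values of the entries sum to at most $3\rho^t$.*

**Proof:** Put $\theta=s_a/\rho=\rho/s_b$, so that $1/\rho\le\theta\le1$. For $0\le j\le k$, define

$$f_k(j)=\begin{cases}s_j&\text{if }k\le a\\ \theta\, s_{\min(j,b)}&\text{if }k\ge b.\end{cases}$$

The two lines agree when $k=a=b$, because then $\theta=1$. By (4),

$$f_k(j)\le\min(s_j,\rho),\qquad f_{k+1}(j)\le f_k(j)\le\rho f_{k+1}(j).\tag{5}$$

Keep the entries in two groups, one non-negative and one non-positive. A zero may be placed in either. The *weight* of a set of entries is the sum of their absolute values. Call a group of size $k$ *$c$-bounded* if, for every $j\le k$, any $j$ of its entries have weight at most $cf_k(j)$.

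We claim that after $t$ moves one group is $\rho^t$-bounded and the other is $\rho^{t-1}$-bounded. By (5), the total weight is then at most $(\rho+1)\rho^t<3\rho^t$. For $t=0$, put the entry 1 in a group by itself.

For the induction step, rescale so that one group is $1$-bounded and the other is $(1/\rho)$-bounded. Call the group that receives the new entry the *target*, and the other group the *source*. The new entry has weight at most that of the source after the deletion.

Let the target and source have sizes $k,l$ before the move and $k',l'$ after it. Then $k'+l'=a+b$, and $(k,l)$ is either $(k',l')$ or $(k'-1,l'+1)$. The source gains no entry, so by (5) it is still $1$-bounded. It remains to show that the target is $\rho$-bounded.

Any $j$ old entries of the target have weight at most $f_k(j)\le\rho f_{k'}(j)$. Now take $j$ entries that include the new one, and put $\xi=f_l(l')$ and $\eta=f_k(j-1)$. Their weight is at most

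$$G(\xi,\eta)=\max(\xi+\eta/\rho,\ \xi/\rho+\eta).$$

The function $G$ is increasing and convex. It equals the larger argument plus $1/\rho$ times the smaller. We check that $G(\xi,\eta)\le\rho f_{k'}(j)$ in four exhaustive cases.

*Case 1: $k'\le a$.* Here $\xi\le\rho$ and $\eta\le s_{j-1}\le\rho$. So $G\le\rho+s_{j-1}/\rho=\rho s_j$.

*Case 2: $k'>a$, $k\ge b$ and $j\le b$.* Here $l\le a$, so $\xi\le s_a=\theta\rho$. Also $\eta=\theta s_{j-1}\le\theta\rho$. So $G\le\theta(\rho+s_{j-1}/\rho)=\rho\theta s_j$.

*Case 3: $k'>a$, $k\ge b$ and $j>b$.* Here $k'>b$ and $l'\le a-1$. By (4) and (5), $\xi\le\rho^2(\rho-1)\le\rho$ and $\eta\le\rho$. So $G\le\rho+\rho(\rho-1)=\rho\theta s_b$.

*Case 4: $k'>a$ and $k<b$.* This forces $b=a+1$, $(k,l)=(a,b)$ and $(k',l')=(b,a)$. Thus $\xi=\theta s_a$ and $\eta=s_{j-1}\in[0,s_a]$. By (3), we need

$$G(\theta s_a,\eta)\le\theta(\rho+\eta/\rho).$$

By convexity, it suffices to check the two endpoints. At $\eta=0$ the inequality says $s_a\le\rho$. At $\eta=s_a$ the left side is $s_a(1+1/s_b)=s_as_b=\rho^2$, and the right side is $\theta\rho s_b=\rho^2$. ∎

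**Theorem 1** *Let $n\ge4$. If $\ln(1/\epsilon)\ge31\,\rho^t\ln(2n)$, then the $\epsilon$-translation is $t$-congruent.*

**Proof:** Let $(\delta_i,p_i)$, $0\le i\le t$, be the states along a sequence of revisions from an initial state. By induction on $t$, we may assume that those with $i<t$ are congruent. Put

$$c=\ln(2n),\qquad e_i(\omega)=\ln\frac{p_i(\omega)}{\epsilon^{\delta_i(\omega)}}.$$

Since $1\le\sum_\omega\epsilon^{\delta_0(\omega)}\le n$, we have $|e_0(\omega)|\le c$.

*One revision.* We choose, recursively, a most probable world $r_i$ of $p_i$. Let $D$ be the cell of revision $i+1$ that does not contain $r_i$, and let $u$ be a most probable world of $D$ under $p_i$. Rule (P) preserves ratios inside each cell, so we can choose $r_{i+1}\in\{r_i,u\}$.

By congruence, $\delta_i(r_i)=0$ and $\delta_i(u)=\delta_i(D)$. In particular, $e_i(r_i)\in[-c,0]$. Let $v$ be either $r_i$ or $u$, let $E$ be its cell, and let $m$ be the firmness of the revision. Then

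$$\delta_{i+1}(v)=\delta_{i+1}(E),\qquad p_{i+1}(E)=\frac{\epsilon^{\delta_{i+1}(E)}}{1+\epsilon^m},\qquad \frac1n\le p_{i+1}(v|E)\le1.$$

It follows that

$$e_{i+1}(r_i),\ e_{i+1}(u)\in[-c,0].\tag{6}$$

The difference $e_{i+1}-e_i$ is constant on each cell. Evaluating it at $r_i$ and at $u$ gives

$$\begin{aligned}|e_{i+1}(\omega)-e_i(\omega)|&\le c&&(\omega\notin D),\\ |e_{i+1}(\omega)-e_i(\omega)+e_i(u)|&\le c&&(\omega\in D).\end{aligned}\tag{7}$$

*Going backwards.* Let $\lambda$ be a list of coefficients indexed by $\Omega\setminus\{r_{i+1}\}$. Define $\lambda^*$ on $\Omega\setminus\{r_i\}$ by keeping the coefficients outside $\{r_i,u\}$ and setting

$$\lambda^*(u)=-\sum_{\omega\in D\setminus\{u\}}\lambda(\omega).$$

Exactly one of $r_i$ and $u$ indexes an entry of $\lambda$, and that entry has been deleted. So the passage from $\lambda$ to $\lambda^*$ is a move. Using (6) for the deleted entry and (7) for the others, we get

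$$\Big|\sum_\omega\lambda(\omega)e_{i+1}(\omega)-\sum_\omega\lambda^*(\omega)e_i(\omega)\Big|\le c\sum_\omega|\lambda(\omega)|.$$

Start at time $t$ with the indicator of a world $\omega\ne r_t$, and apply this down to time 0. By Lemma 1 and $\rho/(\rho-1)<5$,

$$|e_t(\omega)|\le3c\sum_{i=0}^t\rho^i\le15c\rho^t.$$

The bound also holds for $\omega=r_t$, since $|e_t(r_t)|\le c$.

*Congruence.* If $\delta_t(B)<\delta_t(C)$, then $p_t(C)/p_t(B)\le n\epsilon\exp(30c\rho^t)<1$. ∎

## 4 From Lasting Congruence to Small $\epsilon$

We now turn to arbitrary translations. Here we have no formula for the odds, so we shall compare two states that receive the same evidence. The unknown odds cancel in the comparison.

First we show that congruence alone ties differences of degrees to ratios of probabilities.

**Lemma 2** *Let $n\ge3$ and $h\ge1$, and consider an $h$-congruent translation satisfying (1). Let $(\delta,p)$ be $(h-1)$-reachable, and let $u\ne v$ be worlds with $d=\delta(v)-\delta(u)\ge0$.*

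*(i) If $d=0$, then $p(u)/p(v)<1/\epsilon$.*

*(ii) If $d\ge6k-2$ for an integer $k\ge1$, then $p(u)/p(v)\ge2^k$.*

*(iii) If $h\ge d+4$, then $p(u)/p(v)\le(2/\epsilon)^{d+3}$.*

**Proof:** Let $A=\{u,v\}$ and revise by $(A,m)$. The resulting state is congruent. In it, $v$ has degree $d$, $\neg A$ has degree $m$, and the ratio of their probabilities is $p(v|A)/q(A,m)$. Hence

$$p(v|A)>q(A,m)\ \text{ if } m>d,\qquad p(v|A)<q(A,m)\ \text{ if } m<d.$$

Taking $d=0$ and $m=1$ proves (i).

We also obtain a *comparison rule*. Suppose two $(h-1)$-reachable states have non-negative values of $\delta(v)-\delta(u)$ that differ by at least 2. Choosing $m$ strictly between these values shows that the state with the larger value has the larger ratio $p(u)/p(v)$.

Let $w$ be a third world. We prove (ii) by induction on $k$, for all states and pairs of worlds at once. In an initial state where $u,w,v$ have degrees $0,1,2$, congruence gives $p(u)>p(w)+p(v)>2p(v)$. The comparison rule now gives the case $k=1$. In an initial state where $u,w,v$ have degrees $0,4,6k+2$, the cases $1$ and $k$ give $p(u)/p(v)\ge2^{k+1}$. The comparison rule extends this to every $d\ge6k+4$.

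For (iii), let $d'$ be the odd member of $\{d+2,d+3\}$. Start from the initial state with all degrees 0. Revise by $(\neg\{v\},1)$, and then alternately by $(\{w\},1)$ and $(\{u\},1)$, making $d'\le h-1$ revisions in all. Each revision raises the degree of $v$ by one, and at the end $u$ has degree 0. By (1), the first revision gives $v$ probability at least $\epsilon/2$, and each later one multiplies that probability by at least $\epsilon/2$. So the final ratio is at most $(2/\epsilon)^{d'}$, and the comparison rule applies. ∎

**Theorem 2** *Let $n\ge4$ and $h\ge50$. If an $h$-congruent translation satisfies (1), then*

$$\rho^{\,h-4}\le2200\ln(2/\epsilon).$$

**Proof:** Put $K=46$, $\gamma=1/128$ and $M=49\ln(2/\epsilon)$. Every state used below is $(h-1)$-reachable.

Suppose that the degrees of the worlds in a set $E$ are distinct multiples of $K$, and let $w$ be its least disbelieved world. By Lemma 2(ii) with $k=8$, the next world of $E$, if there is one, has probability at most $p(w)/256$. By congruence, that world outweighs all the remaining ones together. Hence

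$$-\gamma\le\ln p(w|E)\le0.\tag{8}$$

*Ladders and cuts.* Call a state a *ladder* if its worlds can be listed as $w_0,\dots,w_{n-1}$ with $\delta(w_i)=iK$. Its *gaps* are

$$x_i=\ln\frac{p(w_{i-1})}{p(w_i)},\qquad 1\le i\le n-1.$$

By congruence and Lemma 2(iii), $0<x_i\le M$.

Let $(l,j)$ be $(a,b)$ or $(b,a)$. The *cut at $l$* is the revision by $(A,(j+1)K)$, where $A=\{w_l,\dots,w_{n-1}\}$. It produces a ladder in the order $w_l,\dots,w_{n-1},w_0,\dots,w_{l-1}$, as when a deck of cards is cut. The new gaps are

$$(x_{l+1},\dots,x_{n-1},\ x^*,\ x_1,\dots,x_{l-1}),$$

where

$$x^*=-\ln q(A,(j+1)K)-\sum_{i=l+1}^{n-1}x_i+\ln p(w_l|A)-\ln p(w_0|\neg A).$$

By (8), the last two terms together lie in $[-\gamma,\gamma]$.

Now take two ladders with the same disbelief function. Write the differences of their gaps, in order, as $(y_1,\dots,y_l;\,z_1,\dots,z_j)$. Cutting both at $l$ turns these differences into

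$$\Big(z_1,\dots,z_j;\ \ \eta-\sum_{i=1}^jz_i,\ y_1,\dots,y_{l-1}\Big),\qquad|\eta|\le2\gamma.\tag{9}$$

We then exchange the roles of $l$ and $j$, and cut again.

*Amplification.* To a list of differences we attach the number

$$W=\sqrt{s_l}\,\sum_{i=1}^js_{j+1-i}\,z_i-\frac1{\sqrt{s_l}}\sum_{i=1}^ls_{l-i}\,y_i.$$

For the list (9), with $l$ and $j$ exchanged, this number is

$$W'=\sqrt{s_j}\Big(s_l\Big(\eta-\sum_{i=1}^jz_i\Big)+\sum_{i=1}^{l-1}s_{l-i}\,y_i\Big)-\frac1{\sqrt{s_j}}\sum_{i=1}^js_{j-i}\,z_i.$$

By (2), $\sqrt{s_j}=\rho/\sqrt{s_l}$. Substituting this and using (3), we find

$$W'=-\rho W+\rho\sqrt{s_l}\,\eta.$$

Since $s_l\le\phi$ and $2\sqrt\phi\le12(1-1/\rho)$ for $\rho\ge\sqrt\phi$, it follows that

$$|W'|-12\gamma\ge\rho\,(|W|-12\gamma).\tag{10}$$

*A first discrepancy.* We use the familiar dependence of Jeffrey's rule on the order of the evidence [3]. Take an initial state $(\delta_0,p_0)$ in which two worlds have degree 0 and the others, $w_1,\dots,w_{n-2}$, have degrees $K,\dots,(n-2)K$. Name the first two $w_0$ and $w_{n-1}$ so that $p_0(w_0)\le p_0(w_{n-1})$.

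Let $B=\Omega\setminus\{w_{n-1}\}$ and $C=\{w_0,w_{n-1}\}$. In a first run, revise by $(C,K)$ and then by $(B,(n-1)K)$. In a second run, use the opposite order. Both runs end in ladders with the order $w_0,\dots,w_{n-1}$. We subtract the gaps of the second from those of the first.

The worlds $w_1,\dots,w_{n-2}$ are never separated, so all differences other than $y_1$ and $z_j$ vanish. In each run the final first gap is

$$-\ln q(C,K)+\ln p(w_0|C)-\ln p_0(w_1|\neg C),$$

where $p$ is the probability just before the revision by $(C,K)$. The middle term is at most $-\ln2$ in the first run. By (8), it is at least $-\gamma$ in the second. So $y_1\le-\ln2+\gamma$.

In each run the sum of the final gaps is

$$-\ln q(B,(n-1)K)+\ln p(w_0|B),$$

where $p$ is now the probability just before the revision by $(B,(n-1)K)$. By (8), $|y_1+z_j|\le\gamma$.

Hence $y_1<0$ and $z_j\ge\ln2-2\gamma$, so $W-12\gamma\ge\ln2-14\gamma>1/2$. By (10), after $h-4$ cuts we have

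$$|W|\ge\rho^{\,h-4}/2.\tag{11}$$

*The limit set by congruence.* At this point we have made $h-2$ revisions, so even after one more cut the two states are $(h-1)$-reachable. Thus every difference of gaps, both now and after the next cut, has absolute value at most $M$. Applying (9) to the previous cut and to the next one gives

$$\Big|\sum y_i\Big|\le M+2\gamma,\qquad\Big|\sum z_i\Big|\le M+2\gamma.$$

Write $s_k=(1-\rho^{-2k})/(1-\rho^{-2})$, and note that $\sum_{k\ge0}\rho^{-2k}=1/(1-\rho^{-2})\le\phi^2$. Each of the two weighted sums in $W$ therefore has absolute value at most

$$\phi^2(M+2\gamma+\phi^2M)<9.5M.$$

Hence $|W|\le9.5(\sqrt\phi+1)M<22M$. With (11), this gives $\rho^{\,h-4}\le44M\le2200\ln(2/\epsilon)$. ∎

Theorems 1 and 2 have the same rate, so together they determine the horizon.

**Corollary 1** *For $n\ge4$ and $\rho=\rho_n$,*

$$\log_\rho\ln\frac1\epsilon-\log_\rho\ln(2n)-16\ \le\ H_n(\epsilon)\ \le\ \log_\rho\ln\frac1\epsilon+49.$$

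**Proof:** The lower bound follows from Theorem 1, $\log_\rho31<15$ and $H_n(\epsilon)\ge0$. For the upper bound, consider an $h$-congruent translation satisfying (1). If $h\le49$, the bound holds because $\ln(1/\epsilon)>1$. Otherwise Theorem 2 gives $\rho^{h-4}\le4400\ln(1/\epsilon)$, and $\log_\rho4400<35$. ∎

The upper bound does not depend on allowing unusual priors. Any $\delta$ can be reached from the vacuous disbelief function in $n-1$ revisions: fix a world of degree 0, and revise by $(\neg\{v\},\delta(v))$ for every other world $v$. We may take the probability so obtained as a new $F(\delta)$. Requiring congruence only for runs that start from complete ignorance therefore adds at most $n-1$ to the horizon.

## 5 The Case of Three Worlds

On three worlds, one cell of every revision is a singleton. The distortions then add up instead of multiplying, and congruence lasts much longer. It still cannot last forever.

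**Theorem 3** *Let $n=3$. The $\epsilon$-translation is $t$-congruent whenever $2(t+1)\epsilon<1$. On the other hand, $H_3(\epsilon)=O(\epsilon^{-1}\ln^2(1/\epsilon))$.*

**Proof:**

*Lower bound.* Put $c(\omega)=p(\omega)/\epsilon^{\delta(\omega)}$ and $R=\max c/\min c$. Initially $R=1$. Suppose a revision separates $w$ from $\{u,v\}$, where $\delta(u)\le\delta(v)$. Up to a common factor, it leaves $c(u)$ and $c(v)$ unchanged and replaces $c(w)$ by

$$c(u)+\epsilon^{\delta(v)-\delta(u)}c(v).$$

This lies between $c(u)$ and $c(u)+c(v)$, so $R$ grows by at most 1. After at most $t$ revisions, $\delta(B)<\delta(C)$ therefore implies $p(C)/p(B)\le2(t+1)\epsilon<1$.

*Upper bound.* Put

$$Q=1/\epsilon,\quad k=\lceil\log_2(Q+1)\rceil,\quad N=\lceil4Q\rceil,\quad I=\lceil N(6k+1)\ln(2Q)\rceil.$$

Suppose that a translation satisfying (1) is $h$-congruent with $h>2I$. Consider a state where $u,w,v$ have degrees $0,0,d$. Let a *round* consist of the revisions by $(\{w\},0)$ and $(\{u\},0)$, with odds $q_1$ and $q_2$. A round leaves $\delta$ unchanged, and it takes the ratio $x=p(u)/p(v)$ to

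$$\alpha x+\alpha+1/q_2,\qquad\text{where }\alpha=1/(q_1q_2).$$

Let $x_i$ and $x_i'$ be the ratios after $i$ rounds, starting from the initial states with $d=0$ and $d=6k-2$ respectively. For $i\le I$, Lemma 2 gives

$$x_i<Q,\qquad Q+1\le x_i'\le(2Q)^{6k+1}.$$

If $\alpha\ge1-1/N$, then $x_N\ge\alpha+\dots+\alpha^N\ge N/4\ge Q$, which is a contradiction. If $\alpha<1-1/N$, then

$$x_I'-x_I=\alpha^I(x_0'-x_0)\le e^{-I/N}(2Q)^{6k+1}\le1,$$

which is again a contradiction. So $H_3(\epsilon)\le2I$. ∎

## 6 Summary and Conclusion

We have determined how long ordinal congruence can be guaranteed when the two calculi process the same uncertain evidence. It lasts forever on two worlds, for $\epsilon^{-1+o(1)}$ revisions on three, and for $\log_{\rho_n}\ln(1/\epsilon)+O_n(1)$ revisions on $n\ge4$. These are worst-case statements, and a particular sequence of evidence may do better.

For iterated revision, this settles how small $\epsilon$ has to be. On a fixed set of at least four worlds, $t$ revisions require $\epsilon=\exp(-\Theta(\rho_n^{\,t}))$, and powers of such an $\epsilon$ suffice. In the static problem of [5], leaving the powers of $\epsilon$ for a broader class of transformations is a real improvement. Here it gains at most $O(\log\log n)$ further revisions.

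The obstacle comes from evidence that prescribes the resulting firmness of belief. Evidence may instead prescribe a change in firmness, as in Shenoy [14] and, for probability, Field [4]. If it adds $m$ to the degrees outside $A$ and multiplies their probabilities by $\epsilon^m$, then after normalization $p$ is still proportional to $\epsilon^\delta$. Any $\epsilon\le1/n$ then preserves congruence forever.

Within either calculus, the two descriptions of evidence can be converted into one another once the current state is known. A system that runs both calculi side by side should therefore translate changes in firmness, or consult its current state when translating. On three or more worlds, no fixed table from resulting firmness to real-valued odds can keep the two in agreement indefinitely.
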